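# The Cost of Unbiased Quantization in Two-Layer Graph Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ben Saad and Beferull-Lozano bounded the norm of the expected error, or bias, of a graph convolutional neural network (GNN) whose nodes exchange dithered messages. We ask how far any other scheme with fixed-length messages can reduce this bias, for ReLU networks with first-order filters and bounded inputs. For every $b$, we give two-layer GNNs on arbitrarily large $N$-node forests on which $b$-bit dithering has bias $O(\sqrt N\,2^{-b})$. On these networks, every scheme with the same two exchanges of $b$-bit words and root mean square (RMS) error at most $2^b$ has worst-case bias $\Omega(\sqrt N\,2^{-b}/b^2)$. We then find the worst-case word length needed for zero bias with RMS error at most one, given shared randomness, bounded weights and a fixed number of features. With one exchange per layer, it is $\Theta(\log N)$ for one layer and $\Theta(N)$ for two layers. With any fixed number $T\ge2$ of exchanges, two layers need $N^{1/\lfloor T/2\rfloor}$ bits, up to a factor $O(\log N)$.**

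***Index Terms*—Graph neural networks; Quantization; Unbiased estimation; Communication complexity.**

## I. Introduction

A graph convolutional neural network (GNN) built from graph filters can be evaluated by the nodes of the graph, through exchanges between neighbors. Over digital links, the exchanged values must be quantized. Subtractive dithering [2] makes the quantization noise zero-mean, so a linear filter remains exact on average. A nonlinearity destroys this property, and the resulting bias cannot be averaged out over repeated runs. Ben Saad and Beferull-Lozano [1] bounded its norm by a multiple of $\sqrt N\Delta$, where $N$ is the number of nodes and $\Delta$ the stepsize. It is not evident that any bias is necessary. Rate-distortion arguments limit the mean square error, but one random bit can already carry a bounded real number without bias.

For linear graph filters, quantization has been improved through stepsize design [3], bit allocation [4] and error feedback [5]. In [6], stochastically rounded ReLU networks are shown to be exact in expectation under conditions that keep rounding from changing the sign of any pre-activation. Communication complexity has been used to limit what GNNs and ReLU networks can express [7, 8], and to study the two-party estimation of expectations such as $\mathbb E|x-y|$ [9]. In statistics, removing bias is known to inflate the variance when no unbiased estimator exists [10], as happens for nonsmooth functionals [11]. We know of no earlier lower bound on the bias of a quantized GNN that covers arbitrary encoders and decoders with shared randomness.

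In this paper, we prove such bounds for two ReLU layers of first-order filters. They hold for all schemes with fixed-length words whose RMS error is not exponentially large. With the two exchanges used in [1], no such scheme saves more than $2\log_2b+O(1)$ bits over dithering on our networks. Zero bias takes $\Theta(N)$ bits per word in the worst case, although $O(\log N)$ bits suffice for polynomially small error, and also for zero bias in a single layer. For any fixed number of additional exchanges, we determine the required length up to a logarithmic factor. The cause is that each hidden ReLU compares numbers held by different nodes. An estimate of the output with very small bias reveals the parity of all these comparisons, and this parity is exponentially hard to predict from short words.

Section II recalls the tools that we use. Section III defines the schemes and the hard network. Section IV gives the lower bounds, Section V the corresponding constructions, and Section VI the conclusion. The main proofs are in the appendices.

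*Notation:* Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|\cdot\|_p$ for the $L^p$ norm of a function or random variable, $\sigma(t)=t_+=\max(t,0)$, $t_-=(-t)_+$, and $1[\cdot]$ for an indicator. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

## II. Background

**Graph convolutional neural networks.** Consider an undirected graph on $N$ nodes with shift operator $\mathbf S$. A first-order graph filter is a matrix supported on the edges and the diagonal. This includes the node-invariant filter $h_0\mathbf I+h_1\mathbf S$ and its node-variant and edge-variant versions. A one-layer GNN is a map $\boldsymbol\Phi(\mathbf x)=\sigma(\mathbf H\mathbf x)$. A two-layer GNN with $F$ hidden features is a map

$$\boldsymbol\Phi(\mathbf x)=\sigma\Big(\sum_{f=1}^F\mathbf H_2^f\,\sigma(\mathbf H_1^f\mathbf x)\Big).\tag{1}$$

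Throughout, all filters are first-order, $\mathbf x\in[-1,1]^N$, and node $i$ initially holds $x_i$.

**Dithered quantization.** The architecture of [1] evaluates (1) in two exchanges. Each transmitted value is received with an independent error, uniform on $[-\Delta/2,\Delta/2]$. For $F=1$, $\|\mathbf S\|\le1$ and node-invariant filters with $|h_0|,|h_1|\le1$, Theorem 1 of [1] states that the quantized output satisfies

$$\big\|\mathbb E[\tilde{\boldsymbol\Phi}(\mathbf x)-\boldsymbol\Phi(\mathbf x)]\big\|\le3\sqrt{N/12}\;\Delta.\tag{2}$$

**Two-party communication.** Let $R_p^{r}(f)$ be the number of bits needed to compute a Boolean function $f(y,y')$ with probability at least $p$ on every input. The players use public coins and $r$ alternating messages, and the last receiver gives the answer. Let $f^{\oplus n}$ be the XOR of $n$ copies of $f$, and let $\mathrm{GT}_j(y,y')=1[y>y']$ on $j$-bit integers. Sen and Venkatesh [12, Result 3] and Yu [13, Theorem 1] proved, respectively, that

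$$R^r_{2/3}(\mathrm{GT}_j)\ge c_r\,j^{1/r},\qquad R^r_{1/2+2^{-n}}(f^{\oplus n})\ge n\big(c_rR^r_{2/3}(f)-2\big),\tag{3}$$

where $c_r>0$ depends only on $r$. If the answer is required to appear in the transcript, the second inequality follows by applying [13] to $r+1$ messages. Indeed, announcing the answer costs one bit, and the last speaker knows the answer before speaking. We use (3) only for Theorem 2.

## III. Graph convolutional neural networks with arbitrary quantization

A *$(T,b)$-scheme* for $\boldsymbol\Phi$ consists of $T$ synchronous exchanges. In each of them, every node sends every neighbor a word of $b\ge1$ bits, and different neighbors may receive different words. Each node $i$ then outputs a real number $\hat\Phi_i$. Words and outputs are arbitrary measurable functions of the node's input, the words it has already received, and a random variable shared by all nodes and independent of $\mathbf x$. The graph and the filters are known to all nodes. This model covers dithering with any stepsizes, stochastic rounding, correlated dithers and nonlinear decoding. We define

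$$\mathrm{bias}=\sup_{\mathbf x}\big\|\mathbb E[\hat{\boldsymbol\Phi}(\mathbf x)-\boldsymbol\Phi(\mathbf x)]\big\|,\qquad\mathrm{rms}=\sup_{\mathbf x}\max_i\big\|\hat\Phi_i(\mathbf x)-\Phi_i(\mathbf x)\big\|_2.$$

Let $\mathcal T_n$ be the tree whose root $o$ has $2n$ children, each with two leaves, so that $N=6n+1$. Let $\mathbf S=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ be its normalized adjacency matrix. The root edges have weight $1/\sqrt{6n}$, the leaf edges have weight $1/\sqrt3$, and $\|\mathbf S\|=1$. Our hard network has one feature and uses the same node-invariant filter twice:

$$\boldsymbol\Phi^{(n)}(\mathbf x)=\sigma\big(\mathbf H\,\sigma(\mathbf H\mathbf x)\big),\qquad\mathbf H=\mathbf S-\mathbf I.\tag{4}$$

For $\mathbf u,\mathbf v\in[0,1]^n$ and $\tau\in[-n,n]$, define the input $\mathbf x(\mathbf u,\mathbf v,\tau)$ as follows:

- The root holds $0$.
- Child $i\le n$ holds $0$, and its leaves hold $u_i$ and $-v_i$.
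- Every other child holds $\tau_+/(\sqrt3n)$, and its leaves hold $|\tau|/n$ and $0$.

The first layer produces $(u_i-v_i)_+/\sqrt3$ at child $i\le n$, $\tau_-/(\sqrt3n)$ at the other children, and $\tau_+/\sqrt{18n}$ at the root. Therefore

$$\Phi^{(n)}_o=\frac{(Z-\tau)_+}{\sqrt{18n}},\qquad Z=\sum_{i=1}^n(u_i-v_i)_+.\tag{5}$$

## IV. Lower bounds on the expected error

We start with two exchanges, as in the architecture of [1].

**Theorem 1.** Let $j>b$ be an integer and let $\lambda=\max\{1/j,\,(1-b/j)^2\}$. Every $(2,b)$-scheme for $\boldsymbol\Phi^{(n)}$ with finite rms satisfies

$$\mathrm{bias}\ \ge\ \frac{c\,2^{-j}}{\sqrt n}\Big(1-C\,(1+\mathrm{rms})\,(n2^j)^{3/2}\,e^{-\lambda n/8}\Big).\tag{6}$$

*Proof:* See Appendix I.

The parameter $j$ is the resolution at which the scheme is tested. One bit more than the word length is already enough.

**Corollary 1.** Consider a $(2,b)$-scheme for $\boldsymbol\Phi^{(n)}$.

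1. If $n\ge Cb^2$ and $\mathrm{rms}\le e^{n/(64b)}$, then $\mathrm{bias}\ge c\,2^{-b}/\sqrt n$.
2. If $1/b\le\theta\le1$, $n\ge Cb/\theta^2$ and $\mathrm{rms}\le e^{\theta^2n/64}$, then $\mathrm{bias}\ge c\,2^{-(1+\theta)b}/\sqrt n$.

*Proof:* In case 1, take $j=b+1$ and $t=n/b$. In case 2, take $j=b+\lceil\theta b\rceil$ and $t=\theta^2n$. In both cases $t\ge Cb$, $j\le2b$, $n\le t^3$, $\lambda n\ge t/4$ and $\mathrm{rms}\le e^{t/64}$. The subtracted term in (6) is thus $O(t^{9/2}2^{3t/C}e^{-t/64})$, which is below $1/2$ for large $C$. □

The next corollary compares all schemes with (2), including its dependence on $N$.

**Corollary 2.** Let $n=C_0b^2$ for a large enough absolute integer $C_0$. Consider the network (4) on a disjoint union of any number of copies of $\mathcal T_n$, with $N$ nodes in total. Dithering with $b$-bit words, with each stepsize matched to the range of the transmitted value, has bias at most $C\sqrt N\,2^{-b}$. Every $(2,b)$-scheme with $\mathrm{rms}\le2^b$ has

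$$\mathrm{bias}\ \ge\ c\,\sqrt N\,2^{-b}/b^2.\tag{7}$$

*Proof:* With noise vectors $\boldsymbol\epsilon_0,\boldsymbol\epsilon_1$ in the two exchanges, the output error of dithering has norm at most $2\|\boldsymbol\epsilon_0\|+\|\boldsymbol\epsilon_1\|$. The transmitted values have range $O(\sqrt n)$ at the roots and $O(1)$ elsewhere, so both norms are $O(\sqrt N2^{-b})$.

For (7), the outputs in one copy do not depend on the inputs of the others. We apply part 1 of Corollary 1 to each of the $N/(6n+1)$ copies and add the squared biases. □

Thus, on these networks, dithering with $2\log_2b+O(1)$ extra bits matches the bias of any such scheme. Additional exchanges can help, within the following limit.

**Theorem 2.** For every integer $r\ge1$ there is a constant $C_r$ such that the following holds. If $n\ge C_rb^r$, then every $(2r+1,b)$-scheme for $\boldsymbol\Phi^{(n)}$ with $\mathrm{rms}\le2^{n/4}$ satisfies

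$$\mathrm{bias}\ \ge\ 2^{-C_rb^r}\,n^{-3/2}.$$

*Proof:* See Appendix II.

## V. Removing the expected error

The following constructions apply to every graph. They show that the power $b^r$ in Theorem 2 is correct up to logarithmic factors.

**Theorem 3.** Fix integers $r,F\ge1$ and a real $\mu\ge1$, on which all constants may depend. Consider a GNN on $N\ge2$ nodes whose first-order filters have entries in $[-\mu,\mu]$, and let $0<\varepsilon\le1$.

1. A one-layer GNN has a $(1,b)$-scheme with zero bias, $\mathrm{rms}\le\varepsilon$ and $b=O(\log(N/\varepsilon))$.
2. A two-layer GNN (1) has a $(2r,b)$-scheme with zero bias, $\mathrm{rms}\le\varepsilon$ and $b=O(N^{1/r}\log N+\log(1/\varepsilon))$. For $r=1$, $b=O(N+\log(1/\varepsilon))$ suffices.
3. For every $b\ge C\log^2N$, a two-layer GNN (1) has a $(2r,b)$-scheme with $\mathrm{rms}\le1$ and $\mathrm{bias}\le2^{-c(b/\log N)^r}$.
4. A two-layer GNN (1) has a $(2,O(\log N))$-scheme with zero bias and $\mathrm{rms}\le2^{O(N\log N)}$.

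*Proof:* See Appendix III.

Part 4 shows that the exponential limit on the RMS error in Theorem 2 is necessary, up to a logarithm in the exponent. Combining the lower and upper bounds gives the cost of zero bias.

**Corollary 3.** Fix $r,F,\mu$ as in Theorem 3. The least $b$ for which every such GNN on $N$ nodes has a scheme with zero bias and $\mathrm{rms}\le1$ is given by Table I.

TABLE I: Worst-case word length for zero bias, as $N\to\infty$.

| Layers | Exchanges | Bits per word |
|---|---|---|
| 1 | 1 | $\Theta(\log N)$ |
| 2 | 2 or 3 | $\Theta(N)$ |
| 2 | $2r$ or $2r+1$ | $\Omega(N^{1/r})$ and $O(N^{1/r}\log N)$ |

*Proof:* The upper bounds are in Theorem 3. The two-layer lower bounds follow from Theorem 2, after padding $\mathcal T_n$ with at most five isolated nodes. The one-layer lower bound is proved at the end of Appendix I. □

## VI. Conclusion

For two ReLU layers of first-order filters and two exchanges, the order $\sqrt N2^{-b}$ of the bias of dithering cannot be improved in general by more than a factor $O(b^2)$, unless the RMS error is exponential in $b$. Zero bias with bounded RMS error is attainable, but the second layer raises its worst-case cost from logarithmic to linear in the number of nodes. No fixed number of exchanges brings this cost below a power of $N$.

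The lower bounds concern worst-case inputs and a hard limit on the word length. They do not cover a limit on the average length. The constructions use unlimited shared randomness and exact local arithmetic, and their purpose is to show that the lower bounds are nearly tight.

## VII. Appendix I

We use a common-prefix distribution of the kind that is standard for the greater-than function [14, 15]. We add a continuous jitter, so that information is lost at all high frequencies.

Let $\delta=2^{-j-1}$. Take independent uniform variables $X\in\{0,1\}^j$, $s\in\{1,\dots,j\}$ and $U\in[-1,1]$, and set

$$u=\sum_{t\le j}X_t2^{-t}+\delta,\qquad v_0=\sum_{t<s}X_t2^{-t}+2^{-s},\qquad v=v_0+\delta U.\tag{8}$$

Then $u,v\in[0,1]$. Also $u-v_0\ge\delta$ if $X_s=1$, and $u-v_0\le-\delta$ if $X_s=0$. Hence $(u-v)_+=X_s(u-v)$.

**Lemma 1.** Let $m$ be a function of $u$ with at most $2^b$ values. For all $|\omega|\ge2/\delta$,

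$$\mathbb E\,\Big|\mathbb E\big[e^{\mathrm i\omega(u-v)_+}\,\big|\,m,s,X_{<s},U\big]\Big|^2\le1-\lambda/4.$$

*Proof:* Let $p=\Pr[X_s=1\mid m,s,X_{<s}]$. The inner expectation equals $1-p+p\,\phi\,e^{-\mathrm i\omega\delta U}$, where $\phi$ is a function of $(m,s,X_{<s})$ with $|\phi|\le1$. The variable $U$ is independent of $(p,\phi)$, and $|\mathbb Ee^{-\mathrm i\omega\delta U}|\le1/|\omega\delta|\le1/2$. Averaging the squared modulus over $U$ therefore gives at most

$$(1-p)^2+p^2+p(1-p)=1-p(1-p).$$

It remains to show that $\mathbb E[4p(1-p)]\ge\lambda$.

Let $h$ be the binary entropy function. The chain rule gives $j\,\mathbb Eh(p)=H(X\mid m)\ge j-b$. Since $h(p)\le2\sqrt{p(1-p)}$ [16], Jensen's inequality yields $\mathbb E[4p(1-p)]\ge(1-b/j)^2$.

Next, let $M\subseteq\{0,1\}^j$ be a nonempty level set of $m$. Its prefix tree has exactly $|M|-1$ branching vertices. Suppose that the two subtrees of such a vertex contain $a_0,a_1\ge1$ strings of $M$. Its contribution to $\mathbb E[4p(1-p)]$ is

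$$\frac{a_0+a_1}{j2^j}\cdot\frac{4a_0a_1}{(a_0+a_1)^2}\ge\frac2{j2^j}.$$

Over all level sets there are at least $2^j-2^b\ge2^{j-1}$ branching vertices. Thus $\mathbb E[4p(1-p)]\ge1/j$. □

The next lemma turns this loss into bias. As in deconvolution lower bounds [17], it uses a test function with no low frequencies.

**Lemma 2.** Let $n$ exceed an absolute constant $n_0$, and let $0<\delta\le1$. Let $Z\in[0,n]$ be a random variable and $\mathcal F$ a sigma-field such that $\mathbb E|\mathbb E[e^{\mathrm i\omega Z}\mid\mathcal F]|^2\le\rho$ for all $|\omega|\ge2/\delta$. Let $G(\tau)$, $|\tau|\le n$, be a jointly measurable family of $\mathcal F$-measurable variables with

$$\big|\mathbb E[G(\tau)\mid Z]-(Z-\tau)_+\big|\le B,\qquad\|G(\tau)\|_2\le V.$$

Then $B\ge c\,\delta\,\big(1-CV\sqrt{n\rho}\;\delta^{-3/2}\big)$.

*Proof:* Fix a real even Schwartz function $g$ with $g(0)=1$ whose Fourier transform vanishes on $[-2,2]$. For instance, normalize the inverse transform of a smooth, even, nonnegative bump supported in $2\le|\omega|\le3$. Put $\psi(t)=\delta^{-1}g''(t/\delta)$ and

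$$I=\mathbb E\int_{-n}^nG(\tau)\,\psi(Z-\tau)\,d\tau.$$

Integration by parts gives $\int_0^\infty tg''(t)\,dt=1$. Since $Z-n\le0$ and $(Z+n)/\delta\ge n_0$, a large enough $n_0$ ensures that

$$\int_{-n}^n(Z-\tau)_+\,\psi(Z-\tau)\,d\tau=\delta\int_0^{(Z+n)/\delta}tg''(t)\,dt\ge\frac\delta2.$$

Conditioning on $Z$, we obtain $I\ge\delta/2-B\|g''\|_1$.

Conditioning on $\mathcal F$ instead, we may replace $\psi(Z-\tau)$ in $I$ by $\Psi(\tau)=\mathbb E[\psi(Z-\tau)\mid\mathcal F]$. Its Fourier transform has modulus $|\hat\psi(\omega)|\,|\mathbb E[e^{\mathrm i\omega Z}\mid\mathcal F]|$, and $\hat\psi$ vanishes for $|\omega|\le2/\delta$. Plancherel's theorem gives

$$\mathbb E\int_{\mathbb R}\Psi^2\le\rho\|\psi\|_2^2=\rho\|g''\|_2^2/\delta.$$

By the Cauchy–Schwarz inequality, $I\le V\sqrt{2n\rho/\delta}\,\|g''\|_2$. Comparing the two bounds on $I$ proves the lemma. □

*Proof of Theorem 1:* For $n\le n_0$, the right side of (6) is negative when $C$ is large, so assume $n>n_0$. Draw the pairs $(u_i,v_i)$ independently from (8), and run the scheme on $\mathbf x(\mathbf u,\mathbf v,\tau)$.

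Let $m_i$ be the first word sent by the leaf that holds $u_i$. It depends only on $u_i$ and the shared randomness, and in particular not on $\tau$. The second word of this leaf cannot influence the root. Hence $G(\tau)=\sqrt{18n}\,\hat\Phi_o$ is measurable with respect to the sigma-field $\mathcal F$ generated by the shared randomness and the variables $(m,s,X_{<s},U)$ of all $n$ branches.

Given the shared randomness, the branches are independent. Thus $\mathbb E[e^{\mathrm i\omega Z}\mid\mathcal F]$ is a product of $n$ conditionally independent factors, and Lemma 1 applies to each of them. We may therefore take $\rho=e^{-\lambda n/4}$ in Lemma 2. By (5), we may also take $B=\sqrt{18n}\,\mathrm{bias}$ and

$$V=2n+\sqrt{18n}\,\mathrm{rms}\le5n(1+\mathrm{rms}).$$

Substituting $\delta=2^{-j-1}$ gives (6). □

*Proof of the one-layer lower bound in Corollary 3:* Consider a $(1,b)$-scheme for $\sigma(\mathbf H\mathbf x)$ on $\mathcal T_n$. Give child $i\le n$ an independent uniform value $u_i\in[0,1]$, give the other children $-\tau/n$, and give the remaining nodes $0$. The output at the root is $(Z-\tau)_+/\sqrt{6n}$, now with $Z=\sum_iu_i$. Let $m_i$ be the word sent by child $i$ to the root, and fix the shared randomness.

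For $|\omega|\ge8$, the point $e^{\mathrm i\omega u_i}$ has density at most $1/\pi$ on the unit circle. A disc of radius $t=2^{-b-1}$ meets the circle in an arc of length at most $\pi t$. The conditional mean $\mathbb E[e^{\mathrm i\omega u_i}\mid m_i]$ takes at most $2^b$ values, so it is farther than $t$ from $e^{\mathrm i\omega u_i}$ with probability at least $1/2$. By orthogonality, its mean squared modulus is at most $1-4^{-b}/8$.

Lemma 2 now applies with $\delta=1/4$ and $\rho=\exp(-n4^{-b}/8)$. Zero bias and $\mathrm{rms}\le1$ allow $B=0$ and $V=5n$. This forces $Cn^{3/2}\sqrt\rho\ge1$, that is, $4^b\ge cn/\log n$. □

## VIII. Appendix II

*Proof of Theorem 2:* We turn a scheme with small bias into a protocol for $\mathrm{GT}_j^{\oplus n}$. Alice holds $j$-bit integers $y_1,\dots,y_n$, and Bob holds $y'_1,\dots,y'_n$. With $\delta=2^{-j-1}$, they set $u_i=2y_i\delta$ and $v_i=(2y'_i+1)\delta$.

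**Recovering the parity.** The integer $(u_i-v_i)_+/\delta$ is odd if $y_i>y'_i$, and zero otherwise. The required XOR is thus the parity of the integer $z=Z/\delta\in[0,M]$, where $M=n/\delta$. For such integers,

$$(-1)^z=1+\sum_{k=0}^{M-1}a_k(z-k)_+,\qquad a_0=-2,\quad a_k=4(-1)^{k+1}\ \ (k\ge1).$$

The players draw $k$ uniformly with public coins and consider the scheme on $\mathbf x(\mathbf u,\mathbf v,k\delta)$. Let

$$Y=1+Ma_k\sqrt{18n}\,\hat\Phi_o/\delta,\qquad\Gamma=68\,n^{3/2}4^j\ge4M\sqrt{18n}/\delta.$$

By (5),

$$|\mathbb EY-(-1)^z|\le\Gamma\cdot\mathrm{bias},\qquad\|Y\|_2\le V:=1+\Gamma(\sqrt n+2^{n/4}).$$

Suppose that $\mathrm{bias}\le1/(2\Gamma)$. Clipping $Y$ to $[-4V^2,4V^2]$ changes its mean by at most $\mathbb EY^2/(4V^2)\le1/4$. Draw a random sign whose conditional mean is the clipped value divided by $4V^2$. It equals $(-1)^z$ with probability at least $1/2+1/(32V^2)$. This is at least $1/2+2^{-n}$ when $n\ge Cj$.

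**Simulating the scheme.** Alice controls the leaves holding the $u_i$, and Bob those holding the $-v_i$. All other inputs are public. A word sent by one player's leaves in exchange $t$ depends on the other player's words only through exchanges $1,\dots,t-2$, since no two leaves are adjacent. The output of the root after $2r+1$ exchanges depends only on leaf words from exchanges $1,\dots,2r$.

Let a player's $p$th group consist of the words of that player's leaves in exchanges $2p-1$ and $2p$. The player can compute it from the other's first $p-1$ groups. The players alternate, and in message $p$ the speaker sends those of his or her first $p$ groups not yet sent. The receiver of message $r$ can then compute all $r$ groups of both players, and hence $\hat\Phi_o$ and the random sign. At most $4rnb$ bits are sent.

By (3), $4rb\ge c_r^2j^{1/r}-2$. This is false for $j=\lceil C'_rb^r\rceil$ with $C'_r$ large. For this $j$ and $n\ge Cj$, we conclude that $\mathrm{bias}>1/(2\Gamma)$, which proves the theorem. □

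## IX. Appendix III

The construction combines three known ideas. These are randomized telescoping to remove bias [18, 19], locating the leading digits of a distributed sum by hashing [15, 20], and simulation with signed weights (see, e.g., [21]). Here every test must be exactly unbiased, and its word length must not depend on the precision. All tests use independent randomness.

**Equality test.** A receiver and its neighbors hold at most $D$ integers $y_i$ with sum $A$, where $D\ge2$. Fix an integer $Q\ge2D$ and put $\eta=D/Q$. Let $\vartheta$ and the dithers $\xi_i$ be shared, independent and uniform on $[0,1)$. The holder of $y_i$ sends the hash $q_i=\lfloor Q\vartheta y_i+\xi_i\rfloor\bmod Q$. The receiver forms

$$\sum_i(q_i-\xi_i)/Q\equiv\vartheta A+\epsilon\pmod1,$$

where $\epsilon\in(-\eta,0]$ is independent of $\vartheta$.

An integer $g$ *passes* if $\vartheta(A-g)+\epsilon\in(-\eta,0]$ modulo one. This always happens when $A=g$, and has probability exactly $\eta$ otherwise. Therefore

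$$t_g=(1[g\text{ passes}]-\eta)/(1-\eta)$$

has mean $1[A=g]$ and variance at most $2\eta$.

**Lemma 3 (sign test).** Suppose also that $|y_i|<2^\ell$. Let $w\ge1$ be an integer, $k=\lceil\ell/w^r\rceil$ and $\chi=1[A\ge0]$. In $2r-1$ exchanges, the receiver can obtain a variable $Y$ with

$$\mathbb EY=\chi,\qquad\|Y-\chi\|_2\le\sqrt{k-1}+k/D.$$

Each exchange takes $O_r(w\log(Dw))$ bits per integer. If $r=1$, it takes $O(w+\log D)$ bits, and the receiver needs only the sums over $i$ of the transmitted numbers. Given the parameters, $Y$ is specified by $O(\log D)$ bits.

*Proof:* Let $A_s=\sum_i\lfloor y_i/2^{ws}\rfloor$. Then $A_s=2^wA_{s+1}+d_s$, where $d_s\in[0,D(2^w-1)]$ is the sum of the $s$th digits in base $2^w$. In particular, $1[A_s\ge0]$ is nonincreasing in $s$. With $P=w^{r-1}$, we have

$$\chi=1[A_{kP}\ge0]+\sum_{s=0}^{kP-1}e_s,\qquad e_s=1[A_s\ge0>A_{s+1}]=\sum_{g=1}^{\lfloor d_s/2^w\rfloor}1[A_{s+1}=-g].\tag{9}$$

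The first term equals one exactly when no $y_i$ is negative. At most one level $s^*$ has $e_{s^*}=1$.

Call $s$ *open* if $-D<A_s<0$. If $s$ is open, then so is $s+1$, because $A_{s+1}\ge0$ implies $A_s\ge0$, and $A_{s+1}\le-D$ implies $A_s\le-D$. Hence, if $s^*$ exists, the open levels are exactly those above $s^*$.

Split the levels $0,\dots,kP-1$ into $k$ consecutive blocks of length $P$, and select one uniformly with shared randomness. Search it in $r-1$ steps of two exchanges each. In each step, split the current interval into $w$ equal parts. The holders send hashes for $A_s$ at the first level $s$ of each part. The receiver declares this level open if one of $-1,\dots,-(D-1)$ passes. It announces the last part whose first level was not declared open, or the first part if there is none. Open levels are always declared open. So, if $s^*$ lies in the block, the result $\hat s$ differs from $s^*$ with probability at most $rD\eta$.

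Let $\zeta=1/(16D^2)$. In its last reply, the receiver announces, in place of $\hat s$, a level $s$ of the block drawn with probability

$$p(s)=(1-\zeta)1[s=\hat s]+\zeta/P.$$

For $r=1$, the block is a single level, $p(s)=1$, and no reply is needed. In the final exchange, each holder sends $1[y_i<0]$, its $s$th digit and a fresh hash for $A_{s+1}$. Replacing the indicators in the last sum of (9) by $t_{-g}$ gives an unbiased estimate $\hat e_s$ of $e_s$, with standard deviation at most $D\sqrt{2\eta}$. The variable

$$Y=1[A_{kP}\ge0]+k\,\hat e_s/p(s)$$

then has mean $\chi$, regardless of errors in the search.

Choose $Q=(Dw)^{O_r(1)}$ so large that $rD\eta P/\zeta\le\zeta$ and $(P/\zeta)D\sqrt{2\eta}\le1/(2D)$. Replacing $\hat e_s$ by $e_s$ changes $Y$ by at most $k/(2D)$ in $L^2$. The variable $ke_s/p(s)$ vanishes if $s^*$ does not exist. Otherwise it has mean one and second moment at most

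$$k\Big(\frac1{1-\zeta}+\frac{rD\eta P}\zeta\Big)\le k(1+3\zeta).$$

Its standard deviation is therefore at most $\sqrt{k-1}+k/(2D)$, which proves the stated bound. Finally, $Y$ is determined by $1[A_{kP}\ge0]$, $1[s=\hat s]$, $\lfloor d_s/2^w\rfloor$ and the number of passes. □

**Signed weights.** Given $Y$, the receiver sets $\hat\chi=1$ with probability $|Y|/(|Y|+|1-Y|)$, and $\hat\chi=0$ otherwise. It defines a weight $W$ of modulus $|Y|+|1-Y|$. The sign of $W$ is that of $Y$ if $\hat\chi=1$, and that of $1-Y$ otherwise. Since $|W|\le1+2|Y-\chi|$, we have, for $\kappa\in\{0,1\}$,

$$\mathbb E\big[W\,1[\hat\chi=\kappa]\big]=1[\chi=\kappa],\qquad\|W\|_2\le1+2\sqrt{k-1}+\frac{2k}D\le k^3\Big(1+\frac2D\Big).\tag{10}$$

*Proof of Theorem 3:* We first treat two layers. Constants may depend on $r,F,\mu$.

**Telescoping.** The output at a given node is $\sigma(Z)$, where

$$Z=\sum_a\alpha_a\sigma(z_a),\qquad z_a=\sum_i\beta_{ai}x_i.$$

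Here $a$ ranges over the at most $FN$ hidden neurons hosted by that node and its neighbors, and $i$ ranges over the host of $a$ and its neighbors. For each precision $j$, define

$$\chi_{a,j}=1\Big[\sum_i\lfloor2^j\beta_{ai}x_i\rfloor\ge0\Big],\qquad J_j=\sum_a\chi_{a,j}\sum_i\lfloor2^j\alpha_a\beta_{ai}x_i\rfloor.$$

If $\chi_{a,j}\ne1[z_a\ge0]$, then $|2^jz_a|\le N$. Hence $|J_j-2^jZ|\le E$, where $E=\lceil FN^2(1+\mu)\rceil$.

Let $j_0=\lceil C_1\log_2(N/\varepsilon)\rceil$, with $C_1$ large. Deterministic rounding in the first two exchanges, with $O(j_0)$ bits per word, gives each node an integer within $E$ of its $2^{j_0}Z$. We redefine $J_{j_0}$ to be this integer, viewed as a single summand held by the node itself. Since $2^{-j}J_j\to Z$,

$$\sigma(Z)=2^{-j_0}\sigma(J_{j_0})+\sum_{j\ge j_0}2^{-j-1}\Lambda_j,\qquad\Lambda_j=\sigma(J_{j+1})-\sigma(2J_j).\tag{11}$$

We have $|J_{j+1}-2J_j|\le3E$, and $\sigma(y+1)-\sigma(y)=1[y\ge0]$ for integers $y$. Therefore

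$$\Lambda_j=\sum_{0<|g|\le3E}\ \sum_{h=\min(g,0)}^{\max(g,0)-1}\operatorname{sgn}(g)\,1[J_{j+1}-2J_j=g]\;1[2J_j+h\ge0].\tag{12}$$

Write $\Lambda_j(\boldsymbol\kappa)$ for the right side of (12) when the bits $\chi_{a,j},\chi_{a,j+1}$ are replaced by an arbitrary bit vector $\boldsymbol\kappa$.

**The scheme.** With shared randomness, select a uniform node $o$ and a precision $j\ge j_0$ with probability $2^{j_0-j-1}$. Put $D=4FN^2$ and $\ell=2j$. For large $C_1$, every sum tested below has at most $D$ terms, each of modulus less than $2^\ell$.

In exchanges $1,\dots,2r-1$, the host of each neuron $a$ feeding $o$ applies Lemma 3 to $\chi_{a,j}$ and $\chi_{a,j+1}$, with a parameter $w$ chosen below. In exchange $2r$, it sends the resulting bits and weights to $o$. There are at most $\nu=2FN\le D$ such tests. Let $\hat{\boldsymbol\chi}$ be the vector of their bits and $\Pi$ the product of their weights. By (10) and independence, with $k_j=\lceil2j/w^r\rceil$,

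$$\mathbb E[\Pi\,\Lambda_j(\hat{\boldsymbol\chi})]=\Lambda_j,\qquad\mathbb E\Pi^2\le e^4k_j^{6\nu}.\tag{13}$$

Node $o$ estimates $\Lambda_j(\hat{\boldsymbol\chi})$ by drawing one of the $O(E^2)$ terms of (12) uniformly and multiplying by their number. It replaces the first indicator by an equality test. It replaces the second by the variable $Y$ of an independent sign test with $r=w=1$. These two tests need only sums of the transmitted numbers. So the input nodes send their numbers to the hosts in the first exchange, and the hosts forward the sums for each neuron and precision in the last exchange. Node $o$ keeps the sums selected by $\hat{\boldsymbol\chi}$ and adds its own summands.

Conditionally on the hidden tests, the resulting estimate $\hat\Lambda$ has mean $\Lambda_j(\hat{\boldsymbol\chi})$ and second moment at most $(Nj)^{C_2}$, where $C_2$ does not depend on $C_1$. Each node outputs its own $2^{-j_0}\sigma(J_{j_0})$, and node $o$ adds the correction $N2^{-j_0}\Pi\hat\Lambda$.

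Each link serves $O(F)$ tests. The word length is thus $O(j_0+w\log(Nw))$ in general, and $O(j_0+w)$ for $r=1$. It does not depend on $j$.

**Mean and variance.** At any fixed node, (13) bounds the second moment of the correction by

$$e^4N2^{-j_0}\sum_{j\ge j_0}2^{-j}(Nj)^{C_2}k_j^{6\nu}.\tag{14}$$

This is finite, so the expectation may be taken term by term. By (13), the correction has mean $\sum_{j\ge j_0}2^{-j-1}\Lambda_j$. By (11), the bias is zero, and $\mathrm{rms}^2$ is at most (14).

For part 2, take $w=\lceil(24\nu)^{1/r}\rceil$. Since $\log_2k_j\le k_j-1\le2j/w^r$, we have $k_j^{6\nu}\le2^{j/2}$. Then (14) is $O(N^{C_2+1}2^{-j_0})$, which is at most $\varepsilon^2$ for large $C_1$.

For part 1, use $J_j=\sum_i\lfloor2^jH_{oi}x_i\rfloor$ at node $o$. There are no hidden tests, so $\Pi=1$, and one exchange of $O(j_0)$ bits suffices.

For part 4, take $r=w=1$ and $\varepsilon=1$. Then $k_j=2j$, and (14) is at most $2^{O(N\log N)}$.

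For part 3, take $\varepsilon=1/2$ and $w=\lfloor c'b/\log N\rfloor$, with $c'$ small. If $w^r\ge24\nu$, the scheme of part 2 fits in $b$ bits. Otherwise $w=O(N)$, and the scheme above with this $w$ fits in $b$ bits. In this case, omit the correction whenever $j>w^r/2$. The assumption $b\ge C\log^2N$ makes $w$ as large a multiple of $\log N$ as we wish, so $w^r/2\ge j_0$. All retained precisions have $k_j=1$, and the variance is at most $1/4$. The truncated series (11) gives

$$\mathrm{bias}\le\sqrt N\,E\,2^{-w^r/2}\le2^{-w^r/4}\le1/2.$$

Hence $\mathrm{rms}\le1$, and part 3 follows. □
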